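\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\allowdisplaybreaks

\title{\sc A majorization principle for limiting spectra of sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_p$ be a real $p\times n$ matrix with independent columns, where $p/n\to y\in(0,\infty)$. For sparse or heavy-tailed columns, the limiting spectral distribution $\mu$ of $X_pX_p^T$ is rarely explicit. We show that these limits are nevertheless ordered.

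Assume that the rows form finitely many groups, and that the column laws are invariant under sign changes and under permutations within groups. Assume also that the groupwise norms and ranked squared coordinates converge in law, with a finite third moment for the limiting squared norm. Then making the squared coordinates more unequal within groups, in the sense of majorization, cannot decrease $\int f\,d\mu$ for any $f\in C^8[0,\infty)$ with $(x^4f')^{(7)}\geq0$. With one group, $\mu$ therefore lies between a free compound Poisson law and the classical compound Poisson law with the same L\'evy measure. A free lower bound also holds for every profile of independent entries covered by the theorem of Bose and Sen. With two groups, the condition on $f$ is necessary, provided $(x^4f')^{(7)}$ has polynomial growth. The resulting comparisons of log-determinants, of moments of every positive real order and of the mass at zero need no moment assumption.
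\end{abstract}

\noindent\textbf{Key words and phrases.} Limiting spectral distribution, sample covariance matrix, majorization, free Poisson law, special symmetric partition, Stieltjes moment sequence, sparse matrices, heavy tails.

\section{Introduction}

The \textit{empirical spectral distribution} (ESD) of a real symmetric $p\times p$ matrix gives mass $1/p$ to each eigenvalue. When the ESDs of a sequence of random matrices converge weakly almost surely to a non-random law, that law is the \textit{limiting spectral distribution} (LSD). Throughout, $X_p=(x_{ij})$ is a real $p\times n$ matrix with independent columns $x_1,\dots,x_n$, the ratio $p/n$ tends to $y\in(0,\infty)$, and
\[
S_p=X_pX_p^T=\sum_{j=1}^n x_jx_j^T .
\]

If each column is spread over many coordinates, the LSD of $S_p$ depends only on $y$ and on the law of the column norms. It was found by Mar\v{c}enko and Pastur \cite{MP} and is now called a free compound Poisson law. At the other extreme, if each column has one non-zero coordinate in a uniformly random position, then $S_p$ is diagonal and its LSD is a classical compound Poisson law.

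Many models fall between these two. Limits for heavy-tailed entries were obtained in \cite{BDG}, for exploding moments in \cite{Zak,Noiry}, and for general triangular iid arrays in \cite{Jung}. Localized columns with dependent coordinates were treated in \cite{BC}. For self-normalized heavy-tailed data, \cite{HY} found a family of limits whose end points are Poisson and Mar\v{c}enko--Pastur laws. Bose and Sen \cite{BS} allowed independent entries with a general profile. They expressed the limiting moments through the \textit{special symmetric partitions} of \cite{BSSS}. All these laws are known through moments or through fixed point equations, and approximations are used to study their densities \cite{NT}.

Special symmetric partitions lie between the non-crossing partitions with even blocks and all partitions with even blocks. From this, Bose and Sen bounded the integer moments of the sparse Bernoulli limit by moments of free Poisson and Poisson type. This raises three questions. Do such bounds reflect an ordering of the laws themselves? For which test functions does it hold? Does the spectrum move monotonically from one extreme to the other as the columns become localized?

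We answer these questions for columns that are sign-symmetric and exchangeable within finitely many groups of rows. Theorem \ref{main} shows that the LSD is monotone under majorization of the squared coordinates. It assumes a third moment for the limiting squared norm, and its test functions are those with
\[
\D f(x):=\big(x^4f'(x)\big)^{(7)}\geq 0 .
\]
For one group, the two ends of the order are the free and classical compound Poisson laws. Theorem \ref{profile} carries the free lower bound to all the profiles in \cite{BS}. Theorem \ref{sharp} shows that for two groups, and $\D f$ of polynomial growth, the condition $\D f\geq0$ is also necessary.

The closest earlier comparisons involve the commutative extreme. Hein\"avaara \cite{Hei} proved that classical convolution dominates free convolution on functions with $f^{(4)}\geq0$. Kumar and Meka \cite{KM} extended the Golden--Thompson inequality to functions with convex second derivative. For one group, their inequality can be applied one column at a time, and it then gives the compound Poisson upper bound for such functions. These results do not compare two intermediate laws, nor do they bound an intermediate law from below. Indeed, by Theorem \ref{sharp}, the condition $f^{(4)}\geq 0$ does not suffice for the lower bound in the presence of a profile. A lower bound related to the single function $1/x$ appears in work on least squares \cite{Mou}. The scalar model for our theorem is Eaton's majorization inequality for Rademacher sums \cite{Eaton}.

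The proof interpolates between two column laws, in the manner used for diluted spin systems \cite{FL}. Its main step is identity \eqref{key}. This writes the effect of moving mass between two coordinates as a positive mixture of products of eight Stieltjes transforms.

\section{Main results}

We first describe how the mass of a column is shared among its coordinates.

\begin{definition}(\textit{Shape})
Let $\K$ be the set of sequences $(r;w_1,w_2,\dots)$ with $w_1\geq w_2\geq\dots\geq0$ and $\sum_iw_i\leq r<\infty$, under coordinatewise convergence. The $w_i$ are called \textit{atoms}. Suppose $\{1,\dots,p\}$ is divided into groups $I_1,\dots,I_L$. The \textit{shape} of $x\in\mathbb R^p$ is the element $c=(r^a;w^a_1,w^a_2,\dots)_{a\leq L}$ of $\K^L$ defined as follows. The $w^a_i$ are the squared coordinates of $x$ in $I_a$, ranked and padded with zeros, and $r^a$ is their sum. For $c\in\K^L$ put
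\[
R(c)=\sum_ar^a,\qquad P_{a,1}(c)=r^a,\qquad P_{a,k}(c)=\sum_i(w_i^a)^k\quad(k\geq2).
\]
\end{definition}

In a limit of shapes, $r^a-\sum_iw_i^a$ is the mass carried by vanishingly small coordinates. The sets $\{R\leq K\}$ are compact. Each $P_{a,k}$ is continuous, because $w^a_i\leq r^a/i$.

\medskip
\noindent\textbf{Assumption B.}
\begin{enumerate}
\item[(i)] The number $L$ is fixed and $|I_a|/p\to q_a>0$ for each $a$.
\item[(ii)] The columns are independent. The law of each is invariant under sign changes of its coordinates and under permutations within each $I_a$.
\item[(iii)] The measures $\nu_n=p^{-1}\sum_{j\leq n}\mathrm{Law}(\text{shape of }x_j)$ converge weakly to a measure $\nu$ on $\K^L$, necessarily of mass $1/y$.
\end{enumerate}

\begin{prop}\label{exist}
Under Assumption B, $S_p$ has an LSD $\mu_\nu$, which depends only on $\nu$ and $(q_a)$.
\end{prop}

This is a routine variant of the limit theorems in \cite{BC,BS}, and is proved in the Appendix. Next we define an order on shapes and an order on spectra.

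\begin{definition}(\textit{Majorization})
Write $c\prec c'$ if, for every group $a$,
\[
r^a=r'^a\qquad\text{and}\qquad \sum_{i\leq l}w^a_i\leq\sum_{i\leq l}w'^a_i\quad\text{for all }l.
\]
Write $\nu\prec\nu'$ if $\nu$ and $\nu'$ are the marginals of a measure carried by $\{(c,c'):c\prec c'\}$.
\end{definition}

For $t>0$ let
\[
h_t(x)=\frac1{6!}\int_0^x\frac{(v-t)_+^6}{v^4}\,dv .
\]
This function is non-decreasing and $0\leq h_t(x)\leq x^3$. If $f\in C^8[0,\infty)$, Taylor's formula for $x^4f'(x)$ at $0$ gives
\begin{equation}\label{taylor}
f(x)=\text{a polynomial of degree at most three}+\int_0^\infty h_t(x)\,\D f(t)\,dt .
\end{equation}
A beta integral gives, for real $\kappa>3$,
\begin{equation}\label{power}
x^\kappa=d_\kappa\int_0^\infty t^{\kappa-4}h_t(x)\,dt,\qquad d_\kappa=\kappa^2(\kappa^2-1)(\kappa^2-4)(\kappa^2-9).
\end{equation}

\begin{definition}\label{order}
For probability measures on $[0,\infty)$, write $\mu\preceq\mu'$ if their first three moments are finite and equal, and
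\[
\rho(t):=\int h_t\,d\mu'-\int h_t\,d\mu\geq0\qquad\text{for all }t>0 .
\]
\end{definition}

By \eqref{taylor} and Tonelli's theorem, $\mu\preceq\mu'$ implies
\begin{equation}\label{test}
\int f\,d\mu\leq\int f\,d\mu'\qquad\text{for every }f\in C^8[0,\infty)\text{ with }\D f\geq0 ,
\end{equation}
where the value $+\infty$ is allowed. Finally, put
\[
Q(\nu)=\sum_{a}\frac1{q_a}\Big(\int P_{a,2}\,d\nu\Big)^2 .
\]

\begin{theorem}\label{main}
Consider two sequences of matrices satisfying Assumption B with the same $y$ and $(q_a)$, and with limits $\nu\prec\nu'$.
\begin{enumerate}
\item[(a)] If $\int R^3d\nu<\infty$, then $\mu_\nu\preceq\mu_{\nu'}$.
\item[(b)] If $\int R^4d\nu<\infty$, then for every $f\in C^8[0,\infty)$ with bounded $\D f$,
\[
\int f\,d\mu_{\nu'}-\int f\,d\mu_\nu=\int_0^\infty\D f(t)\rho(t)\,dt,\qquad
\int_0^\infty\rho(t)\,dt=\frac{Q(\nu')-Q(\nu)}{20160}.
\]
The last quantity is strictly positive unless $\nu=\nu'$.
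\item[(c)] Without any moment assumption, $\mu_\nu\{0\}\leq\mu_{\nu'}\{0\}$, and
\begin{align*}
\int\log(1+sx)\,d\mu_\nu&\geq\int\log(1+sx)\,d\mu_{\nu'} &&(s>0),\\
\int x^\kappa d\mu_\nu&\geq\int x^\kappa d\mu_{\nu'} &&(\kappa\in(0,1]\cup[2,3]),\\
\int x^\kappa d\mu_\nu&\leq\int x^\kappa d\mu_{\nu'} &&(\kappa\in[1,2]\cup[3,\infty)).
\end{align*}
\end{enumerate}
\end{theorem}

Let $\nu^\circ$ be the image of $\nu$ when all atoms are set to zero and the $r^a$ are kept. For $L=1$, let $\nu^\bullet$ be its image under $c\mapsto(r;r,0,0,\dots)$. Clearly $\nu^\circ\prec\nu\prec\nu^\bullet$.

\begin{cor}\label{sandwich}
Suppose Assumption B holds with $L=1$. Let $\mu^\circ$ and $\mu^\bullet$ be the free and the classical compound Poisson laws with L\'evy measure $\nu\circ R^{-1}$. If $\int R^3d\nu<\infty$, then
\[
\mu^\circ\preceq\mu_\nu\preceq\mu^\bullet .
\]
The inequalities of Theorem \ref{main}(c) hold for both pairs without this moment condition.
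\end{cor}

We now recall the setting of \cite{BS}. Their \textbf{Assumption A} concerns independent entries, truncated at some level $t_n\in[0,\infty]$ to give $\tilde x_{ij}$. It requires the following.
\begin{enumerate}
\item[(i)] $n\E\tilde x_{ij}^{2k}=g_{2k,n}(i/p,j/n)$, where the $g_{2k,n}$ are bounded and Riemann integrable on $[0,1]^2$ and converge uniformly to $g_{2k}$.
\item[(ii)] The odd moments are $o(n^{-\alpha})$, uniformly in $i,j$, for every $\alpha<1$.
\item[(iii)] $\sum_k\alpha_{2k}^{-1/2k}=\infty$. Here $\alpha_{2k}$ is the sum of $\prod_V\|g_{|V|}\|_\infty$ over the partitions of $\{1,\dots,2k\}$ into blocks $V$ of even size.
\end{enumerate}

A special symmetric partition $\omega\in SS(2k)$ encodes a closed walk of length $2k$ on a tree. The walk alternates between row and column vertices, and uses each edge $ij$ an even number $2k_{ij}$ of times (see Section \ref{words}). Theorem 2.1 of \cite{BS} and its proof show that the truncated matrix has an LSD $\mu$ with moments
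\begin{equation}\label{BSmom}
\beta_k=\sum_{\omega\in SS(2k)}y^{\mathrm{rows}(\omega)-1}\int\prod_{\text{edges }ij}g_{2k_{ij}}(s_i,t_j)\,ds\,dt,
\end{equation}
and that $\sum_k\beta_k^{-1/2k}=\infty$. The integral has one variable in $[0,1]$ for each vertex. Let $SS^\circ(2k)$ consist of the walks that never visit two distinct column vertices in the order $j,j',j,j'$. Let $\beta_k^\circ$ be the part of \eqref{BSmom} that comes from $SS^\circ(2k)$.

\begin{theorem}\label{profile}
Under Assumption A, the $\beta_k^\circ$ are the moments of a unique law $\mu^\circ$ on $[0,\infty)$, and $\mu^\circ\preceq\mu$. The corresponding function $\rho$ satisfies
\[
\int_0^\infty\rho(t)\,dt=\frac1{20160}\int_0^1\Big(\int_0^1g_4(s,t)\,dt\Big)^2ds .
\]
\end{theorem}

\begin{theorem}\label{sharp}
Let $f\in C^8[0,\infty)$, with $|\D f|$ bounded by a polynomial, and suppose that $\D f(x_0)<0$ for some $x_0>0$. Then there are matrices with independent entries, satisfying both Assumption A and Assumption B with $L=2$, for which $\mu=\mu_\nu$, $\mu^\circ=\mu_{\nu^\circ}$ and
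\[
\int f\,d\mu<\int f\,d\mu^\circ .
\]
\end{theorem}

\begin{remark}
For $s>0$, the function $f(x)=1/(s+x)$ has $f^{(4)}>0$, but
\[
\D f(x)=4\cdot7!\,s^3\frac{s-x}{(s+x)^9}
\]
changes sign. So with a profile, the Stieltjes transform at $-s$ can lie on either side of its free value. The log-determinant always lies on the same side. For $L=1$ we do not claim that $\D f\geq0$ is necessary. In that case we do not know whether $f^{(4)}\geq0$ suffices for monotonicity.
\end{remark}

\section{Relation to existing results}

\subsection{Triangular iid and heavy-tailed entries}
Let the entries be iid and symmetric for each $n$, and suppose that $\|x_1\|^2$ converges in law to $R$. The partial sums of the $x_{i1}^2$ then converge to a subordinator (see \cite{Kal}), so the ranked summands and the total converge jointly. Thus Assumption B holds with $L=1$. Corollary \ref{sandwich} compares the LSD with the free and classical compound Poisson laws of rate $1/y$ and jump distributed as $R$.

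For symmetric $\alpha$-stable entries scaled as in \cite{BDG}, $R$ is positive $\alpha/2$-stable. The integer moments are then infinite, but Theorem \ref{main}(c) still gives two-sided bounds for the log-determinant and for moments of order below $\alpha/2$.

\subsection{Sparse $S$}
Take iid Bernoulli entries with success probability $\lambda/n$. Attaching random signs does not change \eqref{BSmom}, and $R$ is Poisson with mean $y\lambda$. The laws $\mu^\circ$, $\mu$ and $\mu^\bullet$ share three moments. Their values of $Q$ are $0$, $\lambda^2$ and $(\lambda+y\lambda^2)^2$. For $y=\lambda=1$ their fourth moments are $56$, $57$ and $60$. The partition bounds of \cite{BS} give $55$ and $379$ in this case.

\subsection{A fixed number of non-zero entries}
Let each column have $\ell$ entries $\pm\ell^{-1/2}$, with uniformly random positions and signs, and call the LSD $\mu_\ell$. Its shape has $\ell$ atoms equal to $1/\ell$. Hence
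\[
\text{free Poisson}(1/y)\preceq\dots\preceq\mu_3\preceq\mu_2\preceq\mu_1=\text{Poisson}(1/y).
\]
Since $\D[-\log(1+sx)]=7!\,s^4(1+sx)^{-8}$, Theorem \ref{main}(b) shows that the Shannon transform $\int\log(1+sx)\,d\mu_\ell$ is strictly increasing in $\ell$. It falls short of its Mar\v{c}enko--Pastur value by at most $s^4/(4y^2\ell^2)$.

\subsection{Self-normalized columns}
Let $x_j=z_j/\|z_j\|$, where the coordinates of the $z_j$ are iid, symmetric and non-zero, with regularly varying tails of index $\alpha\in(0,2)$. Then $X_p^TX_p$ is a sample correlation matrix, and its LSD is the $\alpha$-heavy Mar\v{c}enko--Pastur law of \cite{HY}. By \cite{LWZ}, the limiting shape has $r=1$ and
\[
w_i=\frac{\gamma_i^{-2/\alpha}}{\sum_l\gamma_l^{-2/\alpha}},
\]
where the $\gamma_i$ are the arrival times of a Poisson process. For $\alpha'<\alpha$, the ratio $w_i'/w_i$ decreases in $i$. So $w'-w$ changes sign once, and $c\prec c'$. The matrices $X_p^TX_p$ and $S_p$ have the same non-zero eigenvalues. Therefore, for a fixed aspect ratio, the laws of \cite{HY} decrease in the order $\preceq$ as $\alpha$ increases.

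\section{Circuits, words and trees}\label{words}

\noindent\textbf{Words.} A \textit{circuit} is a sequence $(i_1,j_1,\dots,i_k,j_k)$ of row and column indices, with $i_{k+1}=i_1$. Then $\Tr S_p^k$ is the sum over all circuits of $\prod_sx_{i_sj_s}x_{i_{s+1}j_s}$. A \textit{word} is a circuit up to relabelling of rows and of columns. It is a closed walk on the connected bipartite graph formed by the vertices and edges that it visits.

By \cite[Lemmas 5.2 and 6.2]{BS}, the words whose graph is a tree correspond to $SS(2k)$, the blocks being the sets of steps that use the same edge. This is the only description of $SS(2k)$ that we use. Let $\tau(\omega)$ be the partition of $\{1,\dots,k\}$ according to the value of $j_s$. Then $\omega\in SS^\circ(2k)$ exactly when $\tau(\omega)$ is non-crossing.

\medskip
\noindent\textbf{Weights.} Call a shape \textit{finite} if it has finitely many non-zero atoms and $r^a=\sum_iw_i^a$ for all $a$.

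\medskip
\noindent\textbf{Observation 1.} \textit{Every shape $c$ is a limit of finite shapes $c_N$ with the same $r^a$, chosen so that $c\prec c'$ implies $c_N\prec c'_N$.}

Indeed, in each group take the $N$ atoms $\max(w_i,t)$, $i\leq N$, with $t\geq0$ chosen to make their sum $r$. Then $t\leq r/N$, so $c_N\to c$. Let $s_l=w_1+\dots+w_l$. The new partial sums form the least concave majorant of the sequence $(s_0,\dots,s_{N-1},r)$, and this operation preserves order.

\medskip
For a finite shape define
\[
M_{(a_1,k_1),\dots,(a_d,k_d)}(c)=\sum\prod_{l=1}^d\big(w^{a_l}_{i_l}\big)^{k_l},
\]
where the sum is over indices for which the pairs $(a_l,i_l)$ are distinct. By inclusion--exclusion this is a polynomial in the $P_{a,k}$, so it extends continuously to $\K^L$. By Observation 1,
\begin{equation}\label{Mbound}
0\leq M_{(a_1,k_1),\dots,(a_d,k_d)}\leq\prod_lP_{a_l,k_l}\leq R^{k_1+\dots+k_d}.
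\end{equation}
For a finite measure $\nu$ on $\K^L$ and $\omega\in SS(2k)$, set
\begin{equation}\label{weight}
W_\nu(\omega)=\sum_{a(\cdot)}\ \prod_{\text{rows }i}q_{a(i)}^{\,1-\deg i}\prod_{\text{columns }j}\int M_{(a(i),k_{ij})_{i\sim j}}\,d\nu .
\end{equation}
Here $a(\cdot)$ assigns a group to each row vertex, and degrees and adjacency refer to the tree of $\omega$. Put
\[
\beta_k(\nu)=\sum_{\omega\in SS(2k)}W_\nu(\omega),\qquad \LL(\nu)=\sum_{k\geq1}\frac{\beta_k(\nu)}k\,u^k .
\]
All series in $u$ are formal. Their limits, derivatives and integrals are taken coefficient by coefficient.

Let $\nu^K$ be obtained from $\nu$ by replacing every shape with $R>K$ by the zero shape. We only use levels $K$ with $\nu(R=K)=0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{moments}
Suppose Assumption B holds.
\begin{enumerate}
\item[(i)] If $\sup_n\int R^kd\nu_n<\infty$ for all $k$, then the contribution of a word $\omega$ to $p^{-1}\E\Tr S_p^k$ tends to $W_\nu(\omega)$ when $\omega\in SS(2k)$, and to $0$ otherwise.
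\item[(ii)] As $K\to\infty$, $\mu_{\nu^K}$ increases stochastically and converges to $\mu_\nu$ in Kolmogorov distance.
\item[(iii)] The $k$th moment of $\mu_\nu$ is $\beta_k(\nu)\in[0,\infty]$. If $R$ is bounded under $\nu$, then $\sum_k\beta_k(\nu)^{-1/2k}=\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{nc}
Under Assumption B,
\[
\beta_k(\nu^\circ)=\sum_{\omega\in SS^\circ(2k)}W_\nu(\omega).
\]
In particular, $\beta_4(\nu)=\beta_4(\nu^\circ)+Q(\nu)$. If $L=1$, then $\beta_k(\nu^\circ)$ is the sum of $\prod_{V\in\tau}\int R^{|V|}d\nu$ over the non-crossing partitions $\tau$ of $\{1,\dots,k\}$.
\end{lemma}

\begin{proof}
By truncation and monotone convergence, we may assume that the column norms are bounded. Replace each coordinate of $x_j$ in $I_a$ by $\pm(r^a(x_j)/|I_a|)^{1/2}$, with independent signs. The resulting flattened matrix satisfies Assumption B with limit $\nu^\circ$.

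Let $\mathcal A$ be the algebra of diagonal matrices that are constant on groups. For a column $x$ and $D_1,\dots,D_{l-1}\in\mathcal A$, the symmetries show that
\[
\E\big[xx^TD_1xx^T\cdots D_{l-1}xx^T\big]
\]
belongs to $\mathcal A$, with value $|I_a|^{-1}\E[r^a\prod_sx^TD_sx]$ on $I_a$. It therefore depends only on the law of $(r^a(x))_a$.

A non-crossing partition has a block that is an interval, and removing this block leaves a non-crossing partition. So if $(j_1,\dots,j_k)$ induces a non-crossing $\tau$, we can integrate out the columns one at a time. This shows that $\E\Tr\prod_sx_{j_s}x_{j_s}^T$ is unchanged by flattening. By Lemma \ref{moments}(i), the sum of $W_\nu(\omega)$ over $\tau(\omega)=\tau$ is the same for $\nu$ and $\nu^\circ$. For $L=1$, the same computation gives the value $\prod_V\int R^{|V|}d\nu$.

If $\tau(\omega)$ has a crossing, the edges on the path between the two columns involved are used at least four times. Then $W_{\nu^\circ}(\omega)=0$ by \eqref{Mbound}. This proves the first formula. For $k=4$, the only tree word with a crossing is $(i,j,i,j',i,j,i,j')$, and its weight is $Q(\nu)$.
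\end{proof}

\section{Proofs}

For $d\geq1$, let $\M_d$ be the set of formal series
\[
\int\frac{m(dx)}{(1-ux)^d}=\sum_{j\geq0}\binom{j+d-1}{d-1}u^j\int x^jm(dx),
\]
where $m$ is a finite positive measure on $[0,\infty)$ with all moments finite.

\begin{lemma}\label{cone}
\begin{enumerate}
\item[(i)] $\M_d$ is a convex cone, closed under limits and under integration against positive measures, whenever the coefficients stay finite.
\item[(ii)] A product of $d$ elements of $\M_1$ belongs to $\M_d$.
\item[(iii)] If $A\in\M_1$, then $(1-uA)^{-1}\in\M_1$.
\item[(iv)] Let $H$ be a symmetric $2\times2$ matrix whose entries are real formal series. If $\xi$ is uniform on the unit sphere of $\mathbb C^2$, then
\begin{equation}\label{sphere}
T(H):=\frac1{\det(I-uH)}=\E_\xi\,\frac1{(1-u\,\xi^*H\xi)^2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Stieltjes' theorem \cite{Sch}, $(m_j)$ is a moment sequence on $[0,\infty)$ if and only if all the Hankel matrices $(m_{i+j})$ and $(m_{i+j+1})$ are positive semidefinite. These conditions are preserved by the stated operations.

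(ii) Integrate the classical identity
\[
\prod_{l=1}^d(1-ux_l)^{-1}=\E\Big(1-u\sum_l\theta_lx_l\Big)^{-d},
\]
in which $\theta$ is uniform on the simplex.

(iii) By (i), we may assume that the measure of $A$ has finite support. Then $A=v^T(I-uC)^{-1}v$ for a vector $v$ and a diagonal matrix $C\geq0$. Let $B=[\,v\ \ C^{1/2}\,]$, so that $BB^T=C+vv^T$. The Sherman--Morrison formula gives
\[
e_1^T(I-uB^TB)^{-1}e_1=1+u\,v^T\big(I-u(C+vv^T)\big)^{-1}v=\frac1{1-uA}.
\]
The left side lies in $\M_1$ by the spectral theorem.

(iv) Suppose first that $H$ has numerical entries. Diagonalize it and note that $|\xi_1|^2$ is uniform on $[0,1]$. The claim is then the case $d=2$ of the identity in (ii). Each power of $u$ gives a polynomial identity in the entries of $H$, so formal series may be substituted for them.
\end{proof}

\begin{lemma}\label{transfer}
Let $\mu,\mu'$ be laws on $[0,\infty)$ with finite moments $\beta_k,\beta'_k$. Suppose that $\sum_k(\beta_k')^{-1/2k}=\infty$ and
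\[
\sum_{k\geq1}\frac{\beta'_k-\beta_k}k\,u^k\in u^4\M_8 .
\]
Then $\mu\preceq\mu'$.
\end{lemma}

\begin{proof}
The first three moments agree. For $k\geq4$ and some positive measure $m$,
\[
\beta_k'-\beta_k=k\binom{k+3}7\int x^{k-4}dm=\frac{d_k}{7!}\int x^{k-4}dm .
\]
By \eqref{power}, the positive measures $\rho_+(t)\,dt$ and $\rho_-(t)\,dt+m/7!$ therefore have the same moments. The $j$th of these is at most $\beta'_{j+4}$.

Put $a_k=(\beta_k')^{-1/2k}$. Whenever $a_{j+4}\geq2^{-j}$, we have
\[
(\beta'_{j+4})^{-1/2j}=a_{j+4}^{1+4/j}\geq a_{j+4}/16.
\]
The remaining $a_{j+4}$ have a finite sum, so $\sum_j(\beta'_{j+4})^{-1/2j}=\infty$. By Carleman's criterion on $[0,\infty)$ \cite{Sch}, the two measures coincide. Hence $\rho\geq0$ almost everywhere, and then everywhere by continuity.
\end{proof}

For the next two lemmas, fix a finite set $\mathcal C$ of finite shapes and a measure $\nu=\sum_{c\in\mathcal C}\nu_c\delta_c$. We regard a finite shape as a finite list of atoms, each belonging to a group.

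Define a random tree $\mathbb T_a$, whose root is a row vertex of group $a$, by two rules.
\begin{itemize}
\item Consider a row vertex of group $a'$, a shape $c\in\mathcal C$ and an atom of $c$ in group $a'$. The vertex has an independent Poisson$(\nu_c/q_{a'})$ number of children that are column vertices of shape $c$, joined to it by that atom.
\item Every other atom of a column vertex joins it to one child, which is a row vertex in the group of that atom.
\end{itemize}
The weight $w_e$ of an edge is the size of its atom. For a vertex $v$, let $\Gamma_v$ be the sum of $u^k\prod_ew_e^{k_e}$ over the closed walks from $v$ in the subtree below $v$. Here $2k$ is the length of the walk, and $2k_e$ is the number of times it uses $e$. Cutting a walk at its returns to $v$ gives
\begin{equation}\label{recursion}
\Gamma_v=(1-u\Sigma_v)^{-1},\qquad \Sigma_v=\sum_{v'\text{ child of }v}w_{vv'}\Gamma_{v'} .
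\end{equation}
Each coefficient depends on finitely many generations and has all moments. Truncating the tree and using Lemma \ref{cone}(i) and (iii), we see that $\Gamma_v\in\M_1$.

At the root of $\mathbb T_a$, the series $\Sigma$ is the sum of the points of a Poisson process on $\M_1$ with a finite intensity $\Lambda_a$. The Mecke formula for this process reads
\begin{equation}\label{mecke}
\E[\Sigma\,\psi(\Sigma)]=\int\Lambda_a(db)\,b\,\E\psi(\Sigma+b).
\end{equation}
For any finite shape $c$, with atoms $w_l$ in groups $a_l$, define
\[
F_\nu(c)=-\E\log\Big(1-u\sum_lw_l\Gamma_l\Big),
\]
where the $\Gamma_l$ belong to the roots of independent trees $\mathbb T_{a_l}$.

\begin{lemma}\label{derivative}
For $c\in\mathcal C$, we have $\partial\LL(\nu)/\partial\nu_c=F_\nu(c)$.
\end{lemma}

\begin{proof}
Expand \eqref{weight} as a sum over decorated words. A decoration gives a group to each row vertex and a shape $c(j)$ to each column vertex $j$. It also assigns to the edges at $j$ distinct atoms of $c(j)$ from the appropriate groups. The weight of a decorated word is
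\[
\prod_iq_{a(i)}^{\,1-\deg i}\prod_j\nu_{c(j)}\prod_ew_e^{k_e}.
\]
Differentiation in $\nu_c$ marks a column vertex $j_*$ of shape $c$ and deletes its factor $\nu_c$.

If $j_*$ is visited $l$ times, then $1=l^{-1}\sum_{s\leq k}\mathbf 1\{j_s=j_*\}$. Rotating the circuit by two steps permutes the marked decorated words and preserves their weights. Hence $k^{-1}\partial\beta_k/\partial\nu_c$ is the sum, over those with $j_1=j_*$, of the weight divided by $l$.

Now start the walk at $j_*$ and root its tree there. Every row vertex $i$ has $\deg i-1$ children, so the weight becomes
\[
\prod_{j\neq j_*}\frac{\nu_{c(j)}}{q_{a(\text{parent of }j)}}\ \prod_ew_e^{k_e}.
\]
Let $\mathbb T(c)$ consist of a column vertex of shape $c$ whose atoms lead to independent trees $\mathbb T_{a_l}$. The factorial moments of a Poisson variable are the powers of its mean. So the first product above is the expected number of embeddings of the rooted decorated tree into $\mathbb T(c)$.

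We are thus counting, in expectation, the closed walks from the root of $\mathbb T(c)$, each divided by its number $l$ of returns. The walks with $l$ returns have generating series $(u\sum_iw_i\Gamma_i)^l$. Summing over $l$ proves the lemma.
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{schur}
If $c\prec c'$ are finite shapes, then $F_\nu(c')-F_\nu(c)\in u^4\M_8$.
\end{lemma}

\begin{proof}
The series $F_\nu(c)$ is symmetric in the atoms of each group and is unaffected by zero atoms. After padding with zeros, $c'$ is obtained from $c$ by finitely many transfers
\[
(w_1,w_2)\longmapsto(w_1+\delta,\,w_2-\delta),\qquad w_1\geq w_2\geq\delta\geq0,
\]
between two atoms of the same group \cite[Lemma 2.B.1]{MOA}. By Lemma \ref{cone}(i), it is enough to prove that
\[
G:=\Big(\frac{\partial}{\partial w_1}-\frac{\partial}{\partial w_2}\Big)F_\nu(c)\in u^4\M_8
\]
whenever $w_1\geq w_2$ lie in the same group $a$.

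Put $\Phi=(1-u\sum_{l\geq3}w_l\Gamma_l)^{-1}\in\M_1$, and write $\Gamma_l=(1-u\Sigma_l)^{-1}$ for $l=1,2$. Then $\Sigma_1$ and $\Sigma_2$ are iid and independent of $\Phi$. Let $E_1$ and $E_2$ be the two diagonal matrix units of size two, and set
\[
J=E_1-E_2,\qquad Z=\Sigma_1E_1+\Sigma_2E_2,\qquad
V=\begin{pmatrix}w_1&\sqrt{w_1w_2}\\ \sqrt{w_1w_2}&w_2\end{pmatrix}.
\]
We have $\Gamma_1-\Gamma_2=u(\Sigma_1-\Sigma_2)\Gamma_1\Gamma_2$. Since $V$ has rank at most one,
\[
T(Z+\Phi V)=\frac{\Gamma_1\Gamma_2}{1-u\Phi(w_1\Gamma_1+w_2\Gamma_2)} .
\]
Consequently
\[
G=u\,\E\frac{\Phi\,(\Gamma_1-\Gamma_2)}{1-u\Phi(w_1\Gamma_1+w_2\Gamma_2)}
=u^2\,\E\big[\Phi\,(\Sigma_1-\Sigma_2)\,T(Z+\Phi V)\big].
\]
Applying \eqref{mecke} to $\Sigma_1$ and to $\Sigma_2$ gives
\begin{equation}\label{first}
G=u^2\int\Lambda_a(db)\,\E\Big[\Phi\,b\,\big\{T(Z+\Phi V+bE_1)-T(Z+\Phi V+bE_2)\big\}\Big].
\end{equation}

Exchanging the two coordinates preserves $T$ and the law of $Z$. It swaps $E_1$ and $E_2$, and it turns $V$ into $\tilde V=V-(w_1-w_2)J$. Therefore we also have
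\begin{equation}\label{second}
G=u^2\int\Lambda_a(db)\,\E\Big[\Phi\,b\,\big\{T(Z+\Phi\tilde V+bE_2)-T(Z+\Phi\tilde V+bE_1)\big\}\Big].
\end{equation}
For $s,t\in[0,1]$ let
\[
H_{s,t}=Z+\Phi\,\big(sV+(1-s)\tilde V\big)+b\,\big(tE_1+(1-t)E_2\big).
\]
The two braces in \eqref{first} and \eqref{second} add up to
\[
T(H_{1,1})-T(H_{1,0})-T(H_{0,1})+T(H_{0,0})=\int_0^1\!\!\int_0^1\partial_s\partial_tT(H_{s,t})\,ds\,dt .
\]
Both derivatives of $H_{s,t}$ are multiples of the same matrix:
\[
\partial_sH_{s,t}=(w_1-w_2)\Phi J,\qquad \partial_tH_{s,t}=bJ .
\]
So differentiating \eqref{sphere} produces a square:
\[
\partial_s\partial_tT(H_{s,t})=6u^2(w_1-w_2)\,\Phi\,b\ \E_\xi\frac{(\xi^*J\xi)^2}{(1-u\,\xi^*H_{s,t}\xi)^4}.
\]
Averaging \eqref{first} and \eqref{second}, with $\xi$ independent of everything else, we obtain
\begin{equation}\label{key}
G=3(w_1-w_2)\,u^4\int\Lambda_a(db)\int_0^1\!\!\int_0^1
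\E\bigg[\frac{(\xi^*J\xi)^2\ \Phi^2\,b^2}{(1-u\,\xi^*H_{s,t}\xi)^4}\bigg]ds\,dt .
\end{equation}

The matrices $V,\tilde V,E_1,E_2$ are positive semidefinite. Thus $\xi^*H_{s,t}\xi$ is a combination of $\Sigma_1,\Sigma_2,\Phi,b$ with non-negative real coefficients, and it lies in $\M_1$. By Lemma \ref{cone}(iii), so does $(1-u\,\xi^*H_{s,t}\xi)^{-1}$. The integrand in \eqref{key} is therefore a non-negative number times a product of eight elements of $\M_1$. Parts (ii) and (i) of Lemma \ref{cone} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{sandwich}}

\begin{proof}[Proof of Theorem \ref{main}]
The first two steps show that
\begin{equation}\label{series}
\LL(\nu')-\LL(\nu)\in u^4\M_8
\end{equation}
whenever $\nu\prec\nu'$ are finite measures under which $R$ has all moments.

\medskip
\noindent\textbf{Step 1:} Suppose that the coupling $\Pi$ of $\nu$ and $\nu'$ is carried by finitely many pairs of finite shapes. Put $\nu_\theta=(1-\theta)\nu+\theta\nu'$. By Lemma \ref{derivative},
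\[
\LL(\nu')-\LL(\nu)=\int_0^1\!\!\int\big(F_{\nu_\theta}(c')-F_{\nu_\theta}(c)\big)\,\Pi(dc,dc')\,d\theta .
\]
This lies in $u^4\M_8$ by Lemma \ref{schur}.

\medskip
\noindent\textbf{Step 2:} Suppose next that $R\leq K$. By Observation 1, pairs of finite shapes are dense in the compact set $\{c\prec c',\ R\leq K\}$. So $\Pi$ is a weak limit of couplings as in Step 1, all carried by this set. The functions $M$ are continuous, so each $\beta_k$ converges and \eqref{series} follows.

In general $\nu^K\prec\nu'^K$, because $c\prec c'$ implies $R(c)=R(c')$. Letting $K\to\infty$ gives \eqref{series} whenever $R$ has all moments.

\medskip
\noindent\textbf{Step 3:} By Step 2, Lemma \ref{moments}(iii) and Lemma \ref{transfer}, we have $\mu_{\nu^K}\preceq\mu_{\nu'^K}$. By Lemma \ref{moments}(ii), the integrals of any non-negative, non-decreasing continuous function converge as $K\to\infty$. Apply this to $x$, $x^2$, $x^3$ and $h_t$. If $\int R^3d\nu<\infty$, the limits are finite by \eqref{Mbound}. This proves (a).

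\medskip
\noindent\textbf{Step 4:} Under the hypothesis of (b), both laws have finite fourth moments. The first identity follows from \eqref{taylor}, \eqref{power} and Fubini's theorem. Since $\nu^\circ=\nu'^\circ$, Lemma \ref{nc} gives $\beta_4(\nu')-\beta_4(\nu)=Q(\nu')-Q(\nu)$. The second identity is now \eqref{power} with $d_4=20160$.

For strictness, write $s_l=w^a_1+\dots+w^a_l$ and note that
\[
P_{a,2}=2\int_0^\infty\sum_i(w^a_i-t)_+\,dt,\qquad\sum_i(w_i^a-t)_+=\max_{l\geq0}(s_l-lt).
\]
This function of $t$ is continuous, determines the atoms, and increases under majorization. So $c\prec c'$ gives $P_{a,2}(c)\leq P_{a,2}(c')$ for all $a$, with strict inequality for some $a$ when $c\neq c'$. Hence $Q(\nu')>Q(\nu)$ if $\nu\neq\nu'$.

\medskip
\noindent\textbf{Step 5:} By Lemma \ref{moments}(ii), it suffices to prove (c) for bounded $R$. The inequality for the logarithm is a case of \eqref{test}, since
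\[
\D[-\log(1+sx)]=7!\,s^4(1+sx)^{-8}.
\]
For $\kappa>3$ use \eqref{power}. For $\kappa=1,2,3$ there is equality. For non-integer $\kappa\in(0,3)$,
\[
\frac{\pi x^\kappa}{\kappa\sin\pi\kappa}=\int_0^\infty\Big(\log(1+sx)+\sum_{1\leq l<\kappa}\frac{(-sx)^l}{l}\Big)\frac{ds}{s^{\kappa+1}},
\]
and the integrand has constant sign. Integrate against $\mu_{\nu'}-\mu_\nu$. The polynomial terms cancel, so the result is at most zero. The sign of $\sin\pi\kappa$ gives the stated directions. Finally, letting $\kappa\downarrow0$ compares the masses at zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sandwich}]
For bounded $R$, Lemma \ref{nc} says that $\mu_{\nu^\circ}$ has free cumulants $\int R^kd\nu$. Hence $\mu_{\nu^\circ}=\mu^\circ$, and the general case follows by letting $K\to\infty$.

Next replace $x_j$ by $\pm\|x_j\|e_{U_j}$, with independent uniform indices $U_j$ and independent signs. The new matrix satisfies Assumption B with limit $\nu^\bullet$. Its sample covariance matrix is diagonal, with entries $\sum_j\|x_j\|^2\mathbf 1\{U_j=i\}$. These converge in law to $\mu^\bullet$, so $\mu_{\nu^\bullet}=\mu^\bullet$. Now apply Theorem \ref{main} twice.
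\end{proof}

\subsection{Proof of Theorems \ref{profile} and \ref{sharp}}

Suppose that a sequence of matrices satisfies Assumption A with $t_n=\infty$, Assumption B, and the moment bound in Lemma \ref{moments}(i). Then the term of $\omega$ in \eqref{BSmom} equals $W_\nu(\omega)$, because both are the limit of the same sum over circuits. By Lemma \ref{nc}, for such matrices
\begin{equation}\label{agree}
\beta_k=\beta_k(\nu),\qquad\beta_k^\circ=\beta_k(\nu^\circ).
\end{equation}

\begin{proof}[Proof of Theorem \ref{profile}]
We claim that
\begin{equation}\label{claim}
1+\sum_{k\geq1}\beta_k^\circ u^k\in\M_1,\qquad\sum_{k\geq1}\frac{\beta_k-\beta^\circ_k}k\,u^k\in u^4\M_8 .
\end{equation}
Both properties pass to limits, so we may approximate the profile.

Divide $[0,1]^2$ into $N^2$ equal squares, and replace each $g_{2k}$ by its average on each square. As $N\to\infty$, these averages stay bounded and converge to $g_{2k}$ in $L^1$. Hence every term of \eqref{BSmom} converges.

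On the square $(a,b)$, the average of $g_{2k}$ is the limit of the corresponding averages of $n\E\tilde x_{ij}^{2k}$. By Lemma \ref{cone}(i), it equals $\int w^{k-1}\sigma_{ab}(dw)$, for all $k\geq1$, for some finite measure $\sigma_{ab}$ on $[0,\infty)$. By a further approximation of moments, we may assume that each $\sigma_{ab}$ has finite support in $(0,\infty)$.

This profile is realized by independent symmetric entries. In block $(a,b)$, let $x_{ij}^2=w$ with probability $\sigma_{ab}\{w\}/(nw)$ for each $w$ in the support, and let $x_{ij}=0$ otherwise. In a column, the numbers of atoms of each size in each group converge jointly to Poisson variables, with bounded moments. So Assumption B holds with $L=N$, and \eqref{agree} applies. Now \eqref{claim} follows from Lemma \ref{moments}(iii) and from \eqref{series} for $\nu^\circ\prec\nu$.

Return to the original profile. Since $0\leq\beta_k^\circ\leq\beta_k$, Carleman's criterion shows that $\mu^\circ$ is unique. Lemma \ref{transfer} gives $\mu^\circ\preceq\mu$. The only word in $SS(8)\setminus SS^\circ(8)$ contributes $\int(\int g_4(s,t)\,dt)^2ds$ to \eqref{BSmom}. With \eqref{power}, this gives the integral of $\rho$.
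\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $p=n$, and fix $\varepsilon\in(0,1)$ and $w>0$. Call a row or column index \textit{inner} if it is at most $\varepsilon n$, and \textit{outer} otherwise. Take independent symmetric entries with
\[
x_{ij}^2=\begin{cases}
w\cdot\mathrm{Ber}\big(1/(\varepsilon n)\big)&\text{if $i$ and $j$ are both inner},\\
x_0/n&\text{if exactly one of them is inner},\\
0&\text{if both are outer}.
\end{cases}
\]
Both assumptions hold, with $L=2$, and so does \eqref{agree}. In the three cases, $g_{2k}$ equals $w^k/\varepsilon$, $x_0\mathbf 1\{k=1\}$ and $0$, respectively.

We compute $\Delta_k=\beta_k-\beta_k^\circ$ from \eqref{BSmom} by labelling each vertex inner or outer. An inner vertex contributes a factor $\varepsilon$, and an edge between inner vertices contributes a factor $1/\varepsilon$. So a labelled word of non-zero weight has order $\varepsilon^N$, where $N\geq1$ is the number of components spanned by its inner vertices.

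When $N=1$, every outer vertex is a leaf, and its edge is used exactly twice. The word then consists of an inner walk of some length $2l$, into which $k-l$ excursions to new leaves are inserted. Its weight is $(1+o(1))\,\varepsilon w^lx_0^{k-l}$ as $\varepsilon\to0$. Inserting an excursion either adds a singleton to $\tau$ or repeats a column consecutively. So the word has a crossing if and only if its inner walk has one.

Let $\chi_l=|SS(2l)\setminus SS^\circ(2l)|$. Then $\chi_l=0$ for $l\leq3$, and $\chi_4=1$. Of the $k$ steps that leave a row, exactly $l$ belong to the inner walk. By rotation, we may count only the words that begin with such a step and multiply by $k/l$. There are $\binom{k+l-1}{2l-1}$ ways to distribute the excursions among the $2l$ positions of the inner walk. Hence
\[
\lim_{\varepsilon\to0}\frac{\Delta_k}\varepsilon=\sum_{l=4}^k\chi_l\,\frac kl\binom{k+l-1}{2l-1}w^lx_0^{k-l}.
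\]
The term $l=4$ equals $(d_k/d_4)\,w^4x_0^{k-4}$.

By Theorem \ref{profile} and \eqref{power}, the function $\bar\rho=\rho/\int\rho$ for the pair $(\mu^\circ,\mu)$ is a probability density, and
\[
\lim_{w\to0}\lim_{\varepsilon\to0}\int t^{k-4}\bar\rho(t)\,dt
=\lim_{w\to0}\lim_{\varepsilon\to0}\frac{\Delta_k/d_k}{\Delta_4/d_4}=x_0^{k-4}\qquad(k\geq4).
\]
Along a suitable sequence of pairs $(\varepsilon,w)$, all moments of $\bar\rho$ thus converge to those of $\delta_{x_0}$. Since $\D f$ is continuous and polynomially bounded, $\int\D f\,\bar\rho\,dt\to\D f(x_0)<0$. By \eqref{taylor},
\[
\int f\,d\mu-\int f\,d\mu^\circ=\int\D f(t)\rho(t)\,dt,
\]
and this is eventually negative along the sequence.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{exist} and Lemma \ref{moments}]
Assume first the moment bound in Lemma \ref{moments}(i). Fix a word whose graph has $A$ row vertices, $B$ column vertices and $E$ edges. By sign symmetry, it contributes zero unless every edge is used an even number $2k_{ij}$ of times.

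Assign groups $a(i)$ to its rows. The row indices can then be chosen in $(1+o(1))\prod_ipq_{a(i)}$ ways. For each column, exchangeability gives
\[
\E\prod_{i\sim j}x_{ij}^{2k_{ij}}=(1+o(1))\prod_{i\sim j}(pq_{a(i)})^{-1}\ \E M_{(a(i),k_{ij})_{i\sim j}}(\text{shape of }x_j).
\]
Now sum over distinct column indices. By \eqref{Mbound} and H\"older's inequality, allowing them to coincide changes the sum of the products of the $\E M$ by $O(p^{B-1})$. That sum is therefore $p^B(\prod_j\int M\,d\nu+o(1))$.

The contribution of the word to $p^{-1}\E\Tr S_p^k$ is thus $p^{A+B-E-1}$ times a quantity that tends to the right side of \eqref{weight}. The graph is connected, so $A+B-E\leq1$, with equality exactly for trees. This proves (i).

Suppose that the squared column norms are at most $K$. There are at most $(2k)^{2k}$ words, each of weight at most $C^k$ for a constant $C$. Hence $\sum_k\beta_k(\nu)^{-1/2k}=\infty$. So the expected ESD converges weakly to the unique law on $[0,\infty)$ with moments $\beta_k(\nu)$.

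In general, set the columns with $\|x_j\|^2>K$ to zero, and call the resulting sample covariance matrix $S_p^K$. Assumption B then holds with limit $\nu^K$, and $S_p^K$ increases with $K$ in the positive semidefinite order. By the rank inequality \cite[Theorem A.44]{BaiS}, the expected ESDs of $S_p$ and $S_p^K$ are within Kolmogorov distance $\nu_n(R>K)$. The same bound holds for $S_p^K$ and $S_p^{K'}$ when $K'>K$, and it tends to $\nu(R>K)$ as $n\to\infty$.

The laws $\mu_{\nu^K}$ are therefore stochastically increasing and Cauchy in Kolmogorov distance. Their limit $\mu_\nu$ is the weak limit of the expected ESD of $S_p$. This proves (ii), and (iii) follows by monotone convergence.

Finally, changing one column changes the distribution function of the ESD by at most $1/p$. The bounded differences inequality and the Borel--Cantelli lemma give almost sure weak convergence.
\end{proof}

\end{document}
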